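# Stabilizing Cooperation in Smooth Cost Games: A Threshold at Dimension Two

Claude

*Autonomous unpublished manuscript*

**Extended Abstract, with complete proofs**

Suppose that many agents need a service, and that any set of them may open a facility and share it. The agents might own jobs, and the facilities might be machines. Facilities are expensive, but so is congestion, so the agents do best by splitting into groups. They must then divide the bill so that no coalition would rather leave. Often no such division exists, and cooperation has to be supported by a subsidy or a penalty.

We determine how large this support must be in the worst case, for monotone costs that are smooth, in a one-sided sense, in $d$ bounded parameters per agent. When $d\le 2$, the cost of a constant number of facilities is enough, however many agents there are. When $d\ge 3$, the support grows as the power $1-2/d$ of the population.

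Our starting point is the work of Schulz and Uhan [15, 16] on *supermodular* costs $v$, for which the marginal cost $v(S\cup\{j\})-v(S)$ is nondecreasing in $S$. Write $x(S)=\sum_{j\in S}x_j$. They showed that

$$v(S)=\min\Big\{\sum_{j\in S}w_jx_j:\ x(A)\ge H(A)\ \ \forall A\subseteq S\Big\}\tag{1}$$

is supermodular if $w\ge0$ and $H$ is supermodular with $H(\emptyset)=0$. This covers several scheduling problems. They also studied the charge on new machines that keeps all agents on a single machine. Here we let every coalition, including the set $N$ of all $n$ agents, open as many facilities as it likes at a charge $z$ each. Its cost is then

$$c(S)=\min\Big\{\sum_{G\in\mathcal G}\big(z+v(G)\big):\ \mathcal G\text{ is a partition of }S\Big\}.\tag{2}$$

The smallest penalty for defection that sustains cooperation is the *least core value*

$$\varepsilon^*=\min\{\varepsilon:\ x(N)=c(N),\ \ x(S)\le c(S)+\varepsilon\ \ \forall S\ne\emptyset,N\}.\tag{LC}$$

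Our upper bound does not need supermodularity, so we work in a broader model. Let $\Theta\subseteq[0,1]^d$ be a set of *types*. A facility serves at most $r$ agents. Its cost is a symmetric function $F$ of their types, with $F(\emptyset)=0$. For some $B>0$ we assume:

**(A1)** $F\le Br$, and adding a member never lowers $F$.

**(A2)** For every list $\theta\in\Theta^s$ with $s\le r$, there are *slopes* $g_1,\dots,g_s\in\mathbb R^d$ of Euclidean norm at most $B$ such that

$$F(\theta')\le F(\theta)+\sum_{i=1}^s\Big(\langle g_i,\theta_i'-\theta_i\rangle+B|\theta'_i-\theta_i|^2\Big)\qquad\forall\theta'\in\Theta^s.$$

Each agent $j$ has a finite nonempty menu $\Theta_j\subseteq\Theta$ and an arbitrary private cost $f_j(\theta)$ for adopting type $\theta\in\Theta_j$. In the basic case, menus are singletons and private costs are zero. A *plan* for $S$ picks a type for each member and partitions $S$ into groups of size at most $r$. It incurs the facility costs of its groups and the private costs of its members. Let $c(S)$ be the least cost of a plan for $S$. We call $(N,c)$ a *$(d,r,B)$-smooth game*.

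The quantity $Br$ is the scale of the cost of one facility. Condition (A2) is a form of semiconcavity. It survives taking minima, so it holds when $F$ is the best of finitely many uniformly smooth alternatives, such as the orders in which to process jobs. A game (2) is smooth if $z+v$ satisfies (A1) and (A2) and groups larger than $r$ are never needed.

Define

$$\Gamma=\begin{cases}1&\text{if }d\le2,\\ \max\{1,(n/r)^{1-2/d}\}&\text{if }d\ge3.\end{cases}$$

Our main result is the following.

**Theorem (upper bound).** *For each $d$ there is a constant $C_d$ with the following property. Every $(d,r,B)$-smooth game has a vector $x$ with $x(S)\le c(S)$ for all $S\subseteq N$, and a plan for $N$ of cost at most $x(N)+\Delta$, where*

$$\Delta=C_d\,Br\,\Gamma.$$

*In particular, $\varepsilon^*\le\Delta$. For fixed $d$ and $r$, the plan and $x$ can be found in polynomial time, provided the data are rational and $F$ and its slopes can be computed in polynomial time.*

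Thus a subsidy of $\Delta$ makes the plan exactly stable. Alternatively, the shortfall can be spread equally over the agents. A coalition $S$ then gains at most $\Delta|S|/n$ by leaving, so a surcharge of $r\Delta/n$ on each facility opened by defectors is enough.

It is classical that large games with small effective groups have approximate cores. The deficit stays bounded when there are finitely many types (Kaneko and Wooders [8]), and it vanishes per capita for compact type spaces (Wooders and Zame [17]). Explicit bounds, such as those of Kovalenkov and Wooders [9], treat nearby types as equal. For fixed $r$ and $B$, doing so on a grid of mesh $\delta$ loses $O(n\delta+\delta^{-d})$. This is $n^{2/3}$ for $d=2$, where the theorem gives a constant. Penalties and subsidies for machine scheduling games were studied computationally by Liu, Qi and Xu [10].

The theorem also bounds the additive integrality gap of a configuration linear program. The closest results we know concern one parameter per agent. For $\ell_q$-norm load balancing, Chen, Tao and Verschae [4] obtain ratio $1+\epsilon$ in fully polynomial time when the number of machines is at least of order $\epsilon^{-1}\log^2(1/\epsilon)$. For bin packing, which violates (A2), the gap is at most logarithmic [6] and is unbounded [13].

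We begin with the negative results. They show that for every $d\ge2$ the dependence on $n$ and $r$ is optimal, already for supermodular costs given by a quadratic polynomial.

**Theorem (lower bound).** *Let $d\ge2$, let $r$ be a multiple of $4$, and let $n=\frac34rM^d$ for a positive integer $M$. There is a supermodular $v$ for which the game (2) is $(d,r,8d)$-smooth and*

$$\varepsilon^*\ge r\,(n/r)^{1-2/d}/1100.$$

*Proof.* Let $t=r/2$ and $\delta=1/M$. Put $3t/2$ agents at each of $M^d$ grid points of spacing $\delta$, and set

$$z=t,\qquad v(S)=\frac1t\sum_{i,j\in S}\big(1+|\theta_i-\theta_j|^2\big),$$

where the sum is over ordered pairs, including $i=j$. The pair terms are nonnegative, so $v$ is supermodular. Splitting a group of more than $2t$ agents into two parts of size at least $t$ saves at least $2t>z$. Hence groups of size at most $r$ suffice. Conditions (A1) and (A2) hold with $B=8d$, using the gradients as slopes.

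Consider a group $G$ of size $s$, and let $s_j$ be the number of its members that have the type of $j$. Then

$$z+v(G)\ge\sum_{j\in G}\Big(2+\frac{(s-t)^2}{st}+\frac{\delta^2(s-s_j)}t\Big).$$

If $|s_j-t|\ge t/5$, then $|s-t|\ge t/10$ or $s-s_j\ge t/10$. In either case the term of $j$ is at least $2+\delta^2/110$. At most one group contains strictly between $4t/5$ and $6t/5$ agents of a given type. So at least a fifth of all agents have $|s_j-t|\ge t/5$, and $c(N)\ge2n+n\delta^2/550$.

Now let $S$ consist of $t$ random agents of each type. Then $c(S)\le4n/3$, while $\mathbb E\,x(S)=\frac23c(N)$ whenever $x(N)=c(N)$. Hence $\varepsilon^*\ge n\delta^2/825$, which implies the claim. ∎

With $|\theta_i-\theta_j|$ in place of its square, the same proof gives $\varepsilon^*\ge n\delta/825$. So Lipschitz continuity alone does not give a bounded penalty in the plane.

The additive error is also optimal computationally, even for games that need no subsidy.

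**Theorem (hardness).** *For each $d\ge2$ there is $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm finds a plan of cost at most $c(N)+\gamma n^{1-2/d}$ in every $(d,3,3)$-smooth game. This holds even for games (2) with supermodular $v$ and a nonempty core.*

*Proof.* Petrank [14] showed that there are constants $b$ and $\eta>0$ for which the following is NP-hard. Given a three-dimensional matching instance on $n$ elements, each in at most $b$ triples, distinguish the case that a perfect matching exists from the case that every matching has at most $(1-\eta)n/3$ triples.

Place the elements at distinct points of a grid of spacing $\delta=1/\lceil n^{1/d}\rceil$, and let $\Theta$ be this set of points. We may assume $b\delta^2\le1/4$. Set $z=7/2$ and

$$v(S)=\binom{|S|}2-\delta^2\cdot(\text{number of given triples inside }S).$$

The second differences of $v$ are at least $1-b\delta^2$, so $v$ is supermodular. Splitting a pair off a group of size at least four saves at least $4-2b\delta^2\ge z$, so groups of size at most three suffice. Give lists with a repeated type no discount. Then (A1) and (A2) hold with $B=3$ and zero slopes.

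Before discounts, every group costs at least $13/6$ per member, with equality for triples. If a perfect matching exists, then $c(N)=13n/6-\delta^2n/3$ and equal division is in the core. In the other case, every plan costs at least $\eta\delta^2n/3\ge\eta n^{1-2/d}/12$ more than this amount. Take $\gamma=\eta/13$. ∎

We now turn to the upper bound. Scale costs so that $B=1$. Until the end of its proof, implied constants depend only on $d$.

We first fix the cost allocation. A *pattern* $P$ is a nonempty list of at most $r$ pairs $(j_i,\theta_i)$ with $\theta_i\in\Theta_{j_i}$, in which agents may repeat. Its cost is $\kappa(P)=F(\theta)+\sum_if_{j_i}(\theta_i)$. Let $a_{jP}$ be the number of occurrences of $j$ in $P$, and consider the dual pair of linear programs

$$\min\Big\{\sum_P\kappa(P)y_P:\ \sum_Pa_{jP}y_P=1\ \ \forall j,\ \ y\ge0\Big\}=\max\Big\{x(N):\ \sum_ja_{jP}x_j\le\kappa(P)\ \ \forall P\Big\}.\tag{3}$$

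Let $y$ and $x$ be optimal, with $y$ basic. Summing the dual constraints over the groups of a plan gives $x(S)\le c(S)$ for all $S$. It remains to find a plan of cost close to $x(N)$.

Keep only the at most $n$ patterns with $y_P>0$, and fix slopes for each. A *seat* $e$ is a position in one of these patterns, denoted $P(e)$. It has an *owner* $j_e$, a type $\theta_e$, a slope $g_e$ and a *weight* $y_{P(e)}$. The seats owned by any one agent have total weight $1$. Define the *price* and the *location* of $e$ by

$$\pi_e=x_{j_e}-f_{j_e}(\theta_e),\qquad \xi_e=\tfrac17\big(4\theta_e-g_e+\mathbf 1\big)\in[0,1)^d.$$

Replacing an agent by one of nearby type can cause a loss that is linear in the distance. The next lemma shows that the loss is quadratic if we measure distance between locations. Combining a point and a slope into a single vector of the same dimension is Minty's device [12].

**Lemma (substitution).** *All prices are nonnegative. If $e_1,\dots,e_s$ are the seats of a pattern and $e'_1,\dots,e'_s$ are any seats, then*

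$$F(\theta_{e'_1},\dots,\theta_{e'_s})-\sum_i\pi_{e'_i}\le7\sum_i|\xi_{e'_i}-\xi_{e_i}|^2.$$

*Proof.* By dual feasibility, the prices of any list of at most $r$ seats sum to at most $F$ of their types. By complementary slackness, equality holds for the seats of a pattern. Deleting $e$ from its pattern and using (A1) gives $\pi_e\ge0$. Replacing $e'$ by $e$ in the pattern of $e'$ and using (A2) gives

$$\pi_e-\pi_{e'}\le\langle g_{e'},\theta_e-\theta_{e'}\rangle+|\theta_e-\theta_{e'}|^2.\tag{4}$$

Put $\delta_i=\theta_{e'_i}-\theta_{e_i}$ and $\gamma_i=g_{e_i}-g_{e'_i}$. Apply (A2) to the pattern $e_1,\dots,e_s$, and then apply (4). The left side of the claimed inequality is at most

$$\sum_i\big(\pi_{e_i}-\pi_{e'_i}+\langle g_{e_i},\delta_i\rangle+|\delta_i|^2\big)\le\sum_i\big(\langle\gamma_i,\delta_i\rangle+2|\delta_i|^2\big)\le\frac18\sum_i|\gamma_i+4\delta_i|^2.$$

Finally, $\gamma_i+4\delta_i=7(\xi_{e'_i}-\xi_{e_i})$. ∎

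What remains is a geometric problem. A *selection* consists of a set of patterns, whose seats give *red* points, and one seat owned by each agent, giving $n$ *blue* points. Each point lies at the location of its seat, and a seat may give a point of both colors. The red points are the places to be filled, and the blue points are the agents.

**Proposition (matching).** *One can find in polynomial time a selection with $n\pm O(r)$ red points, together with a red–blue matching that covers the smaller color class and has total squared length $O(r\Gamma)$.*

We first show that this suffices.

*Proof of the upper bound, given the proposition.* If there are more than $n$ red points, discard patterns one at a time until at most $n$ remain. At most $O(r)$ of the remaining red points are unmatched. Match them to free blue points arbitrarily, which adds $O(r)$ to the total squared length.

Give each agent the type of its blue seat. For each selected pattern, form a group from the agents matched to its seats. Put the remaining $O(r)$ agents into $O(1)$ further groups. The cost of this plan minus $x(N)$ is the sum, over its groups, of $F$ minus the prices of the members' blue seats. The groups formed from patterns contribute $O(r\Gamma)$ by the substitution lemma. Each further group contributes at most $r$, by (A1) and because prices are nonnegative.

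Adding $(c(N)-x(N))/n$ to every $x_j$ shows that $\varepsilon^*\le\Delta$. For fixed $r$, the programs (3) have polynomial size. ∎

To prove the proposition, we round $y$ while controlling the number of points in dyadic cubes, which we take to be half-open. A cube of *level* $i$ has side $2^{-i}$. Let $\mu(A)$ be the total weight of the seats located in $A$, so that the unit cube has weight $n$. A finite family of dyadic cubes is a forest under inclusion, and we write $A^+$ for the parent of $A$ in that forest.

The next lemma uses the method of Beck and Fiala [3]. Related ways of dropping laminar constraints appear in Bansal et al. [2].

**Lemma (rounding).** *Let $\mathcal L_0,\mathcal L_1,\dots$ be finitely many finite families of dyadic cubes, and let $K_h=20r(h+1)^2$. In polynomial time one can find a selection, and declare some non-root members of each family dependent, so that the following hold in each $\mathcal L_h$.*

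1. *Each member has at most one dependent child.*
2. *Define the lag by $\ell(A)=1+\ell(A^+)$ if $A$ is dependent and $\ell(A)=0$ otherwise. The numbers of red and of blue points in $A$ each differ from $\mu(A)$ by at most $(\ell(A)+1)K_h$.*

*Proof.* Use a variable $Y_P$ for each pattern and a variable $U_e$ for each seat, initially $y_P$ and $y_{P(e)}$. The *red count* of $A$ is the sum of $Y_{P(e)}$ over the seats located in $A$, and the *blue count* is the sum of $U_e$. Both start at $\mu(A)$. Variables stay in $[0,1]$ and are frozen once integral. A seat $e$ is *floating* if $Y_{P(e)}$ or $U_e$ is fractional.

A member $A$ of $\mathcal L_h$ is *heavy* if it contains more than $K_h$ floating seats. It is *live* if it is heavy and, unless it is a root, $A^+\setminus A$ also contains more than $K_h$ floating seats. A member that is not live never becomes live again. In each step we preserve both counts of every live member, as well as the equation $\sum_{e:j_e=j}U_e=1$ of every agent $j$.

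Suppose that $V>0$ variables are fractional. Then at most $rV$ seats are floating, and at most $V/2$ agent equations involve a fractional variable. We count the live members of $\mathcal L_h$ in two parts.

- The forest of heavy members has at most $rV/K_h$ leaves. So at most $2rV/K_h$ heavy members are roots or have a heavy sibling.
- Every other live member $A$ is the only heavy child of $A^+$. The regions $A^+\setminus A$ of these members are disjoint, because a heavy member strictly inside $A^+$ lies in $A$. So there are at most $rV/K_h$ of them.

The number of equations is therefore at most

$$\frac V2+\sum_{h\ge0}\frac{6rV}{K_h}\le\Big(\frac12+\frac{\pi^2}{20}\Big)V<V.$$

We can move in a nonzero direction that preserves all of them, until another variable becomes integral. Repeating this yields a selection. The directions can be taken to be integer vectors of polynomial bit length, so the process runs in polynomial time.

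Consider the first moment at which $A$ is not live. Its counts have not changed so far. If $A$ is not heavy at that moment, each of its counts stays in an interval of length $K_h$ throughout the process.

Otherwise declare $A$ dependent. From then on, $A^+\setminus A$ has at most $K_h$ floating seats. So the range of each count of $A$ is longer than that of $A^+$ by at most $K_h$, and property 2 follows by induction. Moreover, no sibling of $A$ is heavy at that moment or later, which gives property 1. ∎

If $n<60r$, the proposition holds by selecting no patterns. From now on we assume $n\ge60r$. In dimension three and higher, it is enough to match points greedily from small cubes to large ones.

*Proof of the proposition for $d\ge3$.* Let $\Lambda$ be the least integer with $2^{d\Lambda}\ge n/r$. Apply the rounding lemma to the single family $\mathcal L_0$ of all dyadic cubes of level at most $\Lambda$. The number of red points is within $K_0$ of $n$.

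Process the cubes from level $\Lambda$ up to level $0$, matching as many unmatched points as possible within each. Pairs formed at level $\Lambda$ have total squared length at most $nd4^{-\Lambda}$.

A pair formed in a larger cube joins two of its children, and at least one of them is not dependent. Such a child has at most $2K_0$ unmatched points. So only $O(r)$ pairs are formed in each larger cube, and the total squared length is

$$O\Big(n4^{-\Lambda}+r\sum_{i<\Lambda}2^{(d-2)i}\Big)=O\big(r(n/r)^{1-2/d}\big).\qquad∎$$

In the plane this argument loses $O(r)$ at every level, and so a logarithm in total. A logarithm is unavoidable when matching independent uniform samples in the plane (Ajtai, Komlós and Tusnády [1]). The exponent $2/d$ is likewise familiar from statistical optimal transport with semiconcave costs [5, 7].

Our points are chosen rather than sampled, and this lets us remove the logarithm. A long edge through a crowded region can be replaced by a chain of short edges of much smaller total squared length. So imbalance is expensive only near sparse regions. We will round most accurately there, and charge the remaining cost to the area of those regions. Instead of constructing the chains, we analyze an optimal matching through a test function.

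**Lemma (test function).** *Suppose that a perfect matching between red and blue points in the plane minimizes the total squared length $W$. Then there is a function $\psi$ with $2$-Lipschitz gradient such that*

$$\sum_{b\text{ blue}}\psi(b)-\sum_{a\text{ red}}\psi(a)\ge\frac W2,\qquad\sum_{b\text{ blue}}|\nabla\psi(b)|^2\le4W.$$

*Moreover, $\nabla\psi\big(\frac{a+b}2\big)=b-a$ for each matched pair $(a,b)$.*

*Proof.* The matching maximizes $\sum\langle a,b\rangle$. By duality for the assignment problem, there are numbers $\lambda_b$ such that the maximum in $\varphi(\zeta)=\max_b(\langle\zeta,b\rangle-\lambda_b)$ is attained at each red point $a$ by its partner $b$. Thus $b\in\partial\varphi(a)$.

Let $E(\omega)=\min_\zeta\{\varphi(\zeta)+\frac12|\zeta-\omega|^2\}$, and let $J(\omega)$ be the minimizer. We use two standard facts about the proximal map of a convex function [11, 12]: $\nabla E(\omega)=\omega-J(\omega)$, and $\omega\mapsto\omega-2J(\omega)$ is $1$-Lipschitz.

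Put $\psi(\zeta)=E(2\zeta)-|\zeta|^2$. Then $\nabla\psi(\zeta)=2\zeta-2J(2\zeta)$ is $2$-Lipschitz. For a matched pair, $J(a+b)=a$, so the gradient at the midpoint is $b-a$. It follows that $|\nabla\psi(b)|\le2|b-a|$ and

$$\psi(b)-\psi(a)\ge|b-a|^2\int_0^1\big(1-2|\tau-\tfrac12|\big)\,d\tau=\tfrac12|b-a|^2.$$

Summing over the pairs completes the proof. ∎

*Proof of the proposition for $d\le2$.* A line embeds in the plane, so assume $d=2$. Let $\Lambda$ be the least integer with $4^\Lambda\ge n$, and move every location to the center of its square of level $\Lambda$. A matching of total squared length $W$ after this move has total squared length at most $2W+O(1)$ before it. Write $\sigma_Q$ for the side of a square $Q$ and $|Q|=\sigma_Q^2$ for its area.

*Step 1: the selection.* Call a dyadic square *split* if its level is less than $\Lambda$ and its weight is at least $60r$. The unit square is split, and so is every dyadic square that contains a split square. A *leaf* is a quadrant of a split square that is not itself split. The leaves tile the unit square.

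For a split square $Q$, let $h(Q)\ge1$ be the least number of levels from $Q$ down to a leaf inside it. For $h\ge1$, let $\mathcal L_h$ consist of the quadrants of all split squares with $h(Q)=h$. Each such $Q$ contains a leaf of area $4^{-h}|Q|$, and for fixed $h$ this leaf determines $Q$. Hence the areas of the members of $\mathcal L_h$ sum to at most $4^h$.

Let $\mathcal L_0$ consist of the unit square and the minimal split squares, and apply the rounding lemma to all these families. The number of red points is within $20r$ of $n$. Lags in $\mathcal L_0$ are at most $1$, so

$$\text{every split square contains at least }20r\text{ blue points.}\tag{5}$$

By property 1, a member of $\mathcal L_h$ of lag $\ell$ is determined by its $\ell$-th ancestor in $\mathcal L_h$. That ancestor has at least $4^\ell$ times its area. So for $h\ge1$,

$$\sum_{A\in\mathcal L_h:\ \ell(A)=\ell}|A|\le4^{h-\ell}.\tag{6}$$

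*Step 2: the errors are small on average.* For a split square $Q$, let $\ell^*(Q)$ be the largest lag of its quadrants in $\mathcal L_{h(Q)}$, and put

$$m(Q)=(h(Q)+1)^2(\ell^*(Q)+1).$$

In each quadrant of $Q$, the number of points of either color is within $20r\,m(Q)$ of the quadrant's weight. For a leaf $L$, let $L^i$ be the dyadic square $i$ levels above it. Define

$$\beta_L=\sum_{i\ge1}2^{-i}m(L^i)\ge1,$$

where the sum ends at the unit square. We claim that

$$\sum_L|L|\,\beta_L^4=O(1).\tag{7}$$

By Jensen's inequality, it suffices to bound $\sum_L\sum_i|L|\,2^{-i}m(L^i)^4$. Call $Q$ *ordinary* if $\ell^*(Q)\le2h(Q)$. Since $h(L^i)\le i$, an ordinary $L^i$ has $m(L^i)\le(i+1)^2(2i+1)$. As $\sum_L|L|=1$, the terms with ordinary $L^i$ total $O(1)$.

Any other split square $Q$ contributes at most $|Q|\,m(Q)^4$. Charge this to its quadrant of largest lag. By (6), these contributions total at most

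$$4\sum_{h\ge1}\sum_{\ell>2h}4^{h-\ell}(h+1)^8(\ell+1)^4=O(1).$$

This proves (7).

*Step 3: expanding the test function.* Add $O(r)$ dummy points of the minority color, anywhere in the unit square, to balance the colors. Compute a perfect matching of minimum total squared length $W$. Deleting the dummies will leave the required matching once we show that $W=O(r)$.

Take $\psi$ from the test function lemma. Let $\psi_Q$ denote its average over $Q$, and add a constant so that its average over the unit square is zero. Its gradient is $2$-Lipschitz and has norm at most $\sqrt2$ at the midpoint of a matched pair. So $\psi=O(1)$ on the unit square.

Let $D$ be the counting measure of the blue points minus that of the red points, without dummies. Then $W/2\le\int\psi\,dD+O(r)$. Telescoping the averages gives

$$\int\psi\,dD=\sum_L\int_L(\psi-\psi_L)\,dD+\sum_{Q\text{ split}}\ \sum_{A\text{ quadrant of }Q}D(A)\,(\psi_A-\psi_Q).\tag{8}$$

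Put $G_L=\sup_L|\nabla\psi|$. On a leaf $L$ we have $|\psi-\psi_L|\le\sqrt2\,\sigma_LG_L$. The total variation of $D$ on $L$ is $O(r\,m(L^1))=O(r\beta_L)$. Indeed, either $\mu(L)<60r$, which bounds the number of points in $L$, or $L$ has level $\Lambda$, in which case all its points coincide and the variation is $|D(L)|$.

In the second sum of (8), $|D(A)|\le40r\,m(Q)$. The Poincaré inequality on a square, $\int_Q|\psi-\psi_Q|\le O(\sigma_Q)\int_Q|\nabla\psi|$, gives

$$|\psi_A-\psi_Q|\le\frac{O(1)}{\sigma_Q}\int_Q|\nabla\psi|\le O(1)\sum_{L\subseteq Q}\frac{\sigma_L}{\sigma_Q}\,\sigma_LG_L.$$

Since $\sigma_L/\sigma_{L^i}=2^{-i}$, both sums in (8) are $O\big(r\sum_L\beta_L\sigma_LG_L\big)$. Therefore

$$W=O\Big(r+r\sum_L\beta_L\sigma_LG_L\Big).\tag{9}$$

*Step 4: bounding the gradients in terms of $W$.* By (5), for each leaf $L$ we may choose a set $T_L$ of exactly $r$ blue points in $L^1$. Each $b\in T_L$ satisfies $G_L\le|\nabla\psi(b)|+6\sigma_L$. Put $\alpha_b=\sum_{L:\,b\in T_L}\beta_L\sigma_L$. Then

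$$r\sum_L\beta_L\sigma_LG_L\le\sum_b\alpha_b|\nabla\psi(b)|+6r\sum_L\beta_L|L|.\tag{10}$$

The last term is $O(r)$ by (7).

Fix $b$ with $\alpha_b>0$. The leaves with $b\in T_L$ include at most four of each side length. Let $\bar\sigma$ be the largest of their sides, so that $\sum\sigma_L^{2/3}=O(\bar\sigma^{2/3})$ over these leaves. By Hölder's inequality and $\beta_L\ge1$, with all sums over these leaves,

$$\alpha_b^2\le\Big(\sum\beta_L^4\sigma_L^2\Big)^{1/2}\Big(\sum\sigma_L^{2/3}\Big)^{3/2}\le O(\bar\sigma)\Big(\sum\beta_L^4\sigma_L^2\Big)^{1/2}\le O(1)\sum\beta_L^4|L|.$$

Each leaf occurs for exactly $r$ points $b$, so (7) gives $\sum_b\alpha_b^2=O(r)$. By the Cauchy–Schwarz inequality and the test function lemma, the first term on the right of (10) is $O(\sqrt{rW})$. Now (9) reads $W=O(r+\sqrt{rW})$, and hence $W=O(r)$. ∎

This completes the proof of the upper bound.

We close by returning to the games that motivated it. A job has two parameters, a processing time and a weight, so these games lie exactly at the threshold. The corollary requires bounded parameter ranges, and its constants depend on them.

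**Corollary.** *Let every agent $j$ have $p_j,w_j\in[1,\rho]$. In each case below, the stated amount bounds both the least core value and the subsidy needed for exact stability, for every number of agents.*

1. *Let $v$ be given by (1) with $H(A)=R(p(A))$, where $R$ is twice continuously differentiable on $[0,\infty)$, $R(0)=0$, $R'\ge0$ and $\inf R''>0$. For the game (2), the amount is a constant depending only on $R$, $\rho$ and $z$.*
2. *Let $q\ge1$ and $z\ge1$. Suppose that job $j$ costs $w_jC_j^q$ when completed at time $C_j$. Coalitions may open any number of machines from a finite catalog of arbitrary size, with speeds in $[1,\rho]$ and charges in $[z,\rho z]$, and they schedule without preemption. The amount is $Cz$, where $C$ depends only on $\rho$ and $q$.*

*Proof.* Rescale $(p_j,w_j)$ to the unit square.

In the first case, the minimum in (1) is attained at a greedy vertex. So $v$ is the minimum, over orders of the agents, of $\sum_jw_j\big(R(t_j)-R(t_j-p_j)\big)$, where $t_j$ is the total processing time up to and including $j$. Removing an agent does not increase this quantity. Moving the later half of a group of size $s$ to a new facility saves at least $\lfloor s/2\rfloor^2\inf R''$, so groups of some bounded size $r$ suffice. Each order gives a twice continuously differentiable function on a compact cube. Hence (A1) and (A2) hold with $B$ independent of $n$.

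In the second case, let implied constants depend on $\rho$ and $q$. Moving the later half of $s$ jobs to a new machine of the same kind saves at least $\lfloor s/2\rfloor^{q+1}/\rho^q$. So we may take $r=\Theta(z^{1/(q+1)})$. For a fixed machine and order, the cost is $O(r^{q+1})$, its first partial derivatives are $O(r^q)$, and its second partial derivatives are $O(r^{q-1})$. The Hessian has at most $2r$ rows, so its norm is $O(r^q)$. Removing a job does not increase the cost. Taking the minimum over machines and orders, (A1) and (A2) hold with $B=O(r^q)$, and $Br=O(z)$.

In both cases, apply the upper bound with $d=2$. ∎

**References**

[1] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[2] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan, B. Peis. On generalizations of network design problems with degree bounds. *Mathematical Programming*, 2013.

[3] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

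[4] L. Chen, L. Tao, J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. *SODA*, 2022.

[5] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[6] R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.

[7] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2024.

[8] M. Kaneko, M. Wooders. Cores of partitioning games. *Mathematical Social Sciences*, 1982.

[9] A. Kovalenkov, M. Wooders. Approximate cores of games and economies with clubs. *Journal of Economic Theory*, 2003.

[10] L. Liu, X. Qi, Z. Xu. Simultaneous penalization and subsidization for stabilizing grand cooperation. *Operations Research*, 2018.

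[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.

[12] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

[13] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[14] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.

[15] A. S. Schulz, N. A. Uhan. Encouraging cooperation in sharing supermodular costs. Extended abstract, 2007.

[16] A. S. Schulz, N. A. Uhan. Approximating the least core value and least core of cooperative games with supermodular costs. *Discrete Optimization*, 2013.

[17] M. Wooders, W. Zame. Approximate cores of large games. *Econometrica*, 1984.
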